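# Path-following limits of collision cone barriers for constant-speed robot swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of unicycles with constant but different speeds can be certified collision-free by keeping every pair outside its collision cone. We study how closely such a swarm can follow a convex closed path under any controller. The number $N$ of robots, their speeds and their turn-rate bound are fixed, and the collision radius $r$ tends to zero. For almost every choice of speeds, the answer is set by the flattest points of the path. If the curvature vanishes there like $|x|^{k-2}$, with $k>3$ not an integer, the narrowest band has width $(\min\{N,\lfloor k\rfloor\}-1+o(1))r$, which amounts to $\min\{N,\lfloor k\rfloor\}$ lanes. For integer $k$ we determine the number of lanes to within one. Three lanes suffice on an ellipse for any $N$, while a straight segment forces $N$ lanes. In the same setting, we find the exact order of the error caused by the adaptive collision radius of Bautista and García de Marina, and we show that a nondegenerate inflection point keeps the error away from zero. Our constructions are centrally planned.

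## I. Introduction

Vehicles that cannot brake must overtake each other when they closely follow one closed path at different speeds. Bautista and García de Marina [1] address this task for unicycles on a convex path. They combine a guiding vector field, an overtaking rule and a collision cone barrier with an adaptive radius. Their safety argument rests on the invariance of the pairwise cone constraints, and their path-following guarantee is the existence of some bound $\epsilon$ on the error. The size of $\epsilon$, and its dependence on the number of robots, are left open.

In this paper, we find how far that guarantee can be improved while the cone constraints are kept. Giving each robot its own lane costs a band of width about $(N-1)r$. We show that, for almost all speeds and as $r\to0$, this is optimal on any convex path with a straight segment, whereas three lanes are enough on an ellipse. In between, the number of lanes is governed by the order $k$ of contact between the path and its tangent (Theorem 1). The adaptive radius $r^{1-d}\|p_{ij}\|^d$ of [1], with $0<d<1$, raises the optimal error from order $r$ to order $r^{k(1-d)/(k-d)}$ (Theorem 2).

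A rough count explains the role of $k$. Near a flat point, the cones separate two robots laterally once they are within distance $r^{1/k}$. A given group of $m$ robots gathers there that tightly about once every $r^{-(m-1)/k}$ time units. A robot in a band of width $O(r)$ can change its pace only by $O(r)$, so it needs time $r^{1/k-1}$ to miss a gathering. The gatherings are therefore too frequent to avoid when $m<k$.

Collision cones go back to [2], [3], and they were turned into control barrier functions [4] in [5]. Their conservatism is well known and motivates the relaxations in [6]–[8], which assess it through examples and simulations. In particular, [6] observes that a strict cone constraint prevents a robot from changing the side on which it passes. Lemma 3 is a quantitative form of that observation. We know of no earlier lower bound on the path error imposed by cones.

For runners whose speeds are exactly constant and rationally independent, Kronecker's theorem forces gatherings [9, Thm. 4]. Our robots can alter their pace by steering, so we need the filling times of [10], [11]. Our construction adjusts the phase of a robot by moving it slightly inwards or outwards, an idea from [12].

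Section II states the problem. Sections III and IV prove the lower and upper bounds on the number of lanes, and Section V treats the adaptive radius. Section VI gives examples, and Section VII concludes.

## II. Preliminaries and problem formulation

### A. Robots, paths and notation

We consider $N\ge2$ unicycles with speeds $0<s_1<\dots<s_N$ and dynamics
$$\dot p_i=v_i=s_i(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=\omega_i,\qquad|\omega_i|\le\Omega .$$
A *motion* is a solution on $[0,\infty)$, with measurable inputs and any initial states. We write $p_{ij}=p_j-p_i$ and $v_{ij}=v_j-v_i$.

The path $\mathcal P$ is a simple closed curve of length $1$ with Lipschitz curvature $\kappa$. We assume $\Omega>s_N\max|\kappa|$, so that every robot can follow it. Let $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ be its counterclockwise arclength parametrization, with tangent $T$ and outer normal $n$. The path is convex when $\kappa\ge0$. Near $\mathcal P$ we use the coordinates
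$$p_i=\gamma(x_i)+y_i\,n(x_i),\qquad v_i=(1+\kappa(x_i)y_i)\,\dot x_i\,T(x_i)+\dot y_i\,n(x_i),\tag{1}$$
and we abbreviate $T_i=T(x_i)$ and $n_i=n(x_i)$.

The representative of $x$ modulo $1$ in $(-\frac12,\frac12]$ is $\langle x\rangle$. Positive constants $c,C$ may depend on the path, the speeds, $\Omega$ and fixed exponents, but not on $r$, the time or the motion. "Almost all speeds" refers to Lebesgue measure on $(s_1,\dots,s_N)$.

**Definition 1 (Flatness).** A convex path has *flatness* $k$ if, for some finite nonempty set $F\subset\mathbb R/\mathbb Z$,
$$c\,z(x)^{k-2}\le\kappa(x)\le C\,z(x)^{k-2},\qquad z(x):=\operatorname{dist}(x,F).$$

Flatness $2$ means positive curvature. Otherwise $k\ge3$, since $\kappa$ is Lipschitz.

### B. Collision cones

For $0\le d<1$, the virtual radius and the barrier of [1] are
$$\rho=r^{1-d}\|p_{ij}\|^d,\qquad h_{ij}=p_{ij}^\top v_{ij}+\|v_{ij}\|\sqrt{\|p_{ij}\|^2-\rho^2}.$$
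The case $d=0$ is the usual collision cone.

**Definition 2 (Cone safety).** A motion is *cone-safe* if $\|p_{ij}\|>r$ and $h_{ij}\ge0$ for all pairs at all times.

Let $\mu_{ij}:=\min_{\tau\ge0}\|p_{ij}+\tau v_{ij}\|$ be the miss distance. When $\|p_{ij}\|>r$, squaring gives
$$h_{ij}\ge0\iff\mu_{ij}\ge\rho\iff p_{ij}^\top v_{ij}\ge0\ \text{ or }\ |p_{ij}\times v_{ij}|\ge\rho\|v_{ij}\|.\tag{2}$$

### C. Linear flows on the torus

We use the following facts about the flow $x\mapsto x+t\sigma$ on $(\mathbb R/\mathbb Z)^m$.

- If the entries of $\sigma$ are rationally independent, then for every $\delta>0$ all sufficiently long orbit segments are $\delta$-dense (Kronecker).
- If $|q^\top\sigma|\ge c\|q\|^{-\nu}$ for all nonzero $q\in\mathbb Z^m$, then for $0<\delta<\frac12$ every orbit segment of duration $C\delta^{-\nu}$ is $\delta$-dense [10], [11].

By the Borel–Cantelli lemma, almost every $\sigma$ satisfies the second hypothesis for every $\nu>m-1$. Neither hypothesis is affected by changing the signs of entries.

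### D. Problem formulation

The *error* of a motion is $\sup_{i,t}\operatorname{dist}(p_i(t),\mathcal P)$.

**Problem 1 (Optimal error).** Let $\epsilon_d(r)$ be the infimum of the errors of cone-safe motions. Determine its behavior as $r\to0$. For $d=0$, determine the *number of lanes*
$$L(r):=1+2\epsilon_0(r)/r .$$

Initial states are free, so requiring the error bound only after a transient, as in [1], gives the same infimum. A lower bound on $\epsilon_d$ thus applies to every controller, distributed or not, that keeps all the sets $\{h_{ij}\ge0\}$ invariant.

## III. Unavoidable encounters

We first show that a robot near the path has almost no control over its timing.

**Lemma 1.** In a motion with error at most $\epsilon$, with $\epsilon$ small, there are constants $\sigma_i\in\{s_i,-s_i\}$ such that $|\dot y_i|\le C\sqrt\epsilon$ and $|\dot x_i-\sigma_i|\le C\epsilon$ at all times.

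*Proof.* Write $v_i=s_i(\cos\alpha\,T_i+\sin\alpha\,n_i)$. Since $|\dot\alpha|\le\Omega+|\kappa\dot x_i|\le C$, the function $\dot y_i=s_i\sin\alpha$ is $C$-Lipschitz. Taylor's formula on $[t,t+\sqrt\epsilon]$ gives $|\dot y_i(t)|\sqrt\epsilon\le 2\epsilon+C\epsilon$. Hence $\cos\alpha=\pm1+O(\epsilon)$, and the sign is constant by continuity. The bound on $\dot x_i$ follows from (1). ∎

**Lemma 2.** Let $2\le m\le N$ and $a>m$. For almost all speeds, the following holds for small $\epsilon$, with $\delta=C\epsilon^{1/a}$. For every motion with error at most $\epsilon$ and all targets $x_1^*,\dots,x_m^*$, there is a time $t_0\ge1$ such that
$$|\langle x_i(t_0+u)-x_i^*-\sigma_iu\rangle|\le\delta\qquad(i\le m,\ |u|\le1).\tag{3}$$
If $s_1,\dots,s_m$ are only rationally independent, the same holds with some $\delta=\delta(\epsilon)\ge\sqrt\epsilon$ that tends to zero with $\epsilon$.

*Proof.* Take $\nu=a-1$. The orbit $(x_i(1)+\sigma_i(t-1))_{i\le m}$ comes within $\epsilon^{1/a}$ of the target at a time $t_0\in[1,1+C\epsilon^{-(a-1)/a}]$. By Lemma 1, the robots deviate from this orbit on $[0,t_0+1]$ by at most $C\epsilon t_0\le C\epsilon^{1/a}$.

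For rationally independent speeds, any fixed accuracy is reached within a time independent of $\epsilon$, during which the deviation is $O(\epsilon)$. ∎

The next lemma is the only use of the cones in our lower bounds.

**Lemma 3.** Write $p_{ij}=(A,B)$ in a fixed orthonormal frame. Suppose that, on a time interval of a cone-safe motion, $A>0$, $\dot A<0$, $p_{ij}^\top v_{ij}<0$, and $\rho\ge\rho_0$ for a constant $\rho_0\ge0$. Then $(\varsigma B-\rho_0)/A$ is nondecreasing for some $\varsigma\in\{1,-1\}$.

*Proof.* By (2), $|A\dot B-B\dot A|\ge\rho\|v_{ij}\|>0$. The continuous function $A\dot B-B\dot A$ therefore has a constant sign $\varsigma$, and
$$\frac{d}{dt}\,\frac{\varsigma B-\rho_0}{A}=\frac{\varsigma(A\dot B-B\dot A)-\rho_0|\dot A|}{A^2}\ge0.\qquad∎$$

We apply Lemma 3 near a point $x_*$ such that
$$|\kappa(x)|\le C|x-x_*|^{k-2},\tag{4}$$
in the frame with origin $\gamma(x_*)$ and axes $T(x_*),n(x_*)$. Let $B_i$ be the second coordinate of robot $i$, so that $B=B_j-B_i$. Suppose that the robots under consideration satisfy $x_i=x_*-\sigma_iu+o(u)$, where $u\to0^+$ and the error is $\epsilon=o(u)$. Integrating (4) twice and using Lemma 1, we get, for $\sigma_i>\sigma_j$,
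$$A=(\sigma_i-\sigma_j+o(1))u,\qquad v_{ij}=(\sigma_j-\sigma_i,0)+o(1),\qquad|B_i|,|B_j|\le\epsilon+Cu^k.\tag{5}$$
In particular $B=o(u)$, so the three sign conditions of Lemma 3 hold. If $x_*$ is the midpoint of a straight segment, then (5) holds without the term $Cu^k$, and $u$ may also be a small constant.

**Proposition 1 (Lower bound).** Let $2\le m\le N$. Then $\liminf_{r\to0}L(r)\ge m$ in each of the following cases:

1. $m=2$;
2. (4) holds at some point with $k>m$, for almost all speeds;
3. $\mathcal P$ contains a straight segment and the speeds are rationally independent.

*Proof.* It suffices to consider cone-safe motions with error $\epsilon\le mr$. In case 1, Lemma 1 gives a time at which $x_1=x_2$, and then $2\epsilon\ge|y_1-y_2|>r$.

In the other cases, apply Lemma 2 with the error bound $mr$ and all targets equal to $x_*$. In case 2, choose $m<a<b<k$ and put $U=r^{1/b}$, so that $\delta=Cr^{1/a}=o(U)$ and $U^k=o(r)$. In case 3, let $x_*$ be the midpoint of the segment and put $U=\sqrt\delta$. In both cases $U_0:=\sqrt{\delta U}$ satisfies $\delta=o(U_0)$ and $U_0=o(U)$.

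Now (5) holds at the times $t_0-u$ with $U_0\le u\le U$, and $|B_i|\le\epsilon+o(r)$ there. Apply Lemma 3 with $\rho_0=r$ to any pair of the $m$ robots. It gives
$$\varsigma B(t_0-U_0)-r\ \ge\ \frac{A(t_0-U_0)}{A(t_0-U)}\,\bigl(\varsigma B(t_0-U)-r\bigr)\ \ge\ -Cr\,\frac{U_0}{U}.$$
At time $t_0-U_0$, the numbers $B_1,\dots,B_m$ are therefore pairwise at least $r-o(r)$ apart. They lie in an interval of length $2\epsilon+o(r)$, so $2\epsilon\ge(m-1)r-o(r)$. ∎

**Remark 1.** The proof uses the cones only at distances, and times to closest approach, of size $O(U)=o(1)$. Restricting the barrier to a fixed sensing range or a fixed time horizon does not remove the bound. The robots may also orbit in different directions.

The same lemmas show that the convexity assumed in [1] cannot simply be dropped.

**Proposition 2 (Inflection points).** Suppose that $\mathcal P$ is $C^3$, that $\kappa(x_*)=0\ne\kappa'(x_*)$ at some point, and that $s_1/s_2$ is irrational. Then there is $\epsilon_*>0$ such that $\epsilon_d(r)\ge\epsilon_*$ for all $r>0$ and $0\le d<1$.

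*Proof.* In the frame at $x_*$, the path is locally a graph whose slope at abscissa $\xi$ is $3b\xi^2+o(\xi^2)$, with $b\ne0$. Fix the signs of $\sigma_1,\sigma_2$, and write $\{i,j\}=\{1,2\}$ with $\sigma_i>\sigma_j$. Put
$$(a_i,a_j)=\pm(-\sigma_i-2\sigma_j,\ 2\sigma_i+\sigma_j),$$
with the sign that makes $a_j-a_i=3|\sigma_i+\sigma_j|>0$. Let $\xi_i(u)=a_i+\sigma_iu$ and $\xi_j(u)=a_j+\sigma_ju$. Choose $u_0>0$ such that $\xi_j>\xi_i$ on $[-u_0,u_0]$.

Consider two ideal robots on the path, at $x_*+\eta\xi_i(u)$ and $x_*+\eta\xi_j(u)$ at time $\eta u$. As $\eta\to0$, the slope of their chord is
$$B/A=b\eta^2\bigl(\xi_i^2+\xi_i\xi_j+\xi_j^2+o(1)\bigr).$$
By the choice of $a_i,a_j$, the quadratic has a strict minimum at $u=0$. So, for a fixed small $\eta$, the slopes at $u=-u_0,0,u_0$ are strictly non-monotone, while the sign conditions of Lemma 3 hold throughout.

These strict inequalities survive small perturbations of positions and velocities. By Lemmas 1 and 2, every motion with small enough error contains such a perturbed encounter, and the threshold does not depend on $r$ or $d$. This contradicts Lemma 3 with $\rho_0=0$. ∎

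## IV. Overtaking with few lanes

From now on $\mathcal P$ is convex. In the motions that we construct, all robots travel counterclockwise and, as in [1], the faster robot passes on the outside.

### A. Estimates of the miss distance

**Lemma 4.** Let robot $i$ travel along the parallel curve $y=(i-\frac{N+1}2)\Delta$. For small $\Delta$, the turn-rate bound holds, and $\mu_{ij}\ge\Delta-C\Delta^2$ for all pairs at all positions.

*Proof.* The turn rate is $s_i\kappa/(1+\kappa y_i)\le\Omega$. Let $i>j$, put $g=y_i-y_j\ge\Delta$, and let $Q=p_i-gn_i$. This point lies on the convex lane of robot $j$, so $n_i^\top(Q-p_j)\ge0$. If $n_i^\top T_j\le0$, then $-n_i^\top(p_{ij}+\tau v_{ij})\ge g$ for all $\tau\ge0$.

Otherwise, the lane turns by an angle $\psi\in(0,\pi)$ from $p_j$ forward to $Q$. Hence $Q-p_j=aT_j+bT_i$ with $a,b\ge0$, and
$$-(p_{ij}+\tau v_{ij})=gn_i+(b+\tau s_i)T_i-\xi T_j,\qquad\xi:=\tau s_j-a.$$
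The $n_i$-component is $g-\xi\sin\psi$, which settles the case $\xi\le0$. If $\xi>0$, the $T_i$-component is at least $a+b+\tau(s_i-s_j)$, and we may assume that this is below $\Delta$. Then $\xi\le C\Delta$ and $\|Q-p_j\|\le\Delta$, so one of the two arcs between $p_j$ and $Q$ has length at most $C\Delta$. It is not the arc that turns by $2\pi-\psi>\pi$. Thus $\psi\le C\Delta$, and the $n_i$-component is at least $\Delta-C\Delta^2$. ∎

**Lemma 5.** Suppose that $\kappa\ge cz^{k-2}$, and fix a small $D_0>0$. Let robots $i>j$ travel counterclockwise with $|y_i|,|y_j|\le\epsilon$. Put $V=|\dot y_i|+|\dot y_j|$, $D=\langle x_j-x_i\rangle$ and $D_+=\max\{D,0\}$. For small enough $\epsilon$ and $V$:

1. if $|D|\ge D_0$, then $\mu_{ij}\ge c(D_0)>0$;
2. if $-D_0\le D\le-10\epsilon$, then $\mu_{ij}=\|p_{ij}\|>\epsilon$;
3. if $-10\epsilon\le D\le D_0$, then, with constants independent of $D_0$,
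$$\mu_{ij}\ge y_i-y_j+cD_+^2\bigl(z(x_i)+D_+\bigr)^{k-2}-C(|D|+\epsilon)(V+\epsilon).\tag{6}$$

*Proof.* Let $\psi$ be the signed turning angle from $x_i$ to $x_j$, and let $H=n_i^\top(\gamma(x_i)-\gamma(x_j))\ge0$. By (1),
$$-n_i^\top(p_{ij}+\tau v_{ij})=H+y_i-y_j\cos\psi+\tau\Bigl(\sqrt{s_j^2-\dot y_j^2}\,\sin\psi+\dot y_i-\dot y_j\cos\psi\Bigr).\tag{7}$$

1) Suppose first that $\epsilon=V=0$. Exchanging the robots if necessary, we have $\sin\psi\ge0$. Then (7) is at least $H$, which is positive by strict convexity. The miss distance is continuous where $v_{ij}\ne0$, so compactness gives the claim.

2) We have $\|p_{ij}-DT_i\|\le2\epsilon+CD^2\le|D|/4$ and $v_{ij}=(s_j-s_i)T_i+O(D_0+V)$. Both vectors make an angle below $\pi/4$ with $-T_i$, so $p_{ij}^\top v_{ij}>0$.

3) The minimizing $\tau$ is at most $\|p_{ij}\|/\|v_{ij}\|\le C(|D|+\epsilon)$. Also $|\psi|\le C|D|$ and $\sin\psi\ge-C\epsilon$. Thus (7) gives (6) with $H$ in place of the middle term. For $D>0$,
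$$H\ge\frac12\int_0^D(D-u)\,\kappa(x_i+u)\,du\ge cD\int_0^{D/2}z(x_i+u)^{k-2}\,du.$$
If $z(x_i)\ge D$, then $z\ge z(x_i)/2$ on the range of integration. Otherwise, $z\ge D/(8|F|)$ on at least half of that range. In both cases $H\ge cD^2(z(x_i)+D)^{k-2}$. ∎

### B. A timetable without large gatherings

Fix $k\ge3$ and a finite nonempty set $F$. Put $m=\lfloor k\rfloor$ and assume $N>m$. For a large integer $J$, to be fixed below, set
$$\beta=\frac1{k(J+3)},\qquad z_0=r^{J\beta}=r^{1/k-3\beta},\qquad\zeta(x)=\Bigl(z_0^2+\prod_{f\in F}\sin^2\pi(x-f)\Bigr)^{1/2}.$$
Then $\zeta$ is comparable to $z+z_0$, with $|\zeta'|\le C$ and $|\zeta''|\le C/\zeta$. Near $x$, lane changes will take place over the distance
$$w(x):=r^\beta z_0\,\bigl(z_0/\zeta(x)\bigr)^{(k-2)/2}.$$
Since $w\le r^\beta z_0\le r^\beta\zeta$ and $w^2\ge cr^{1-(3k-2)\beta}$, we have, uniformly in $x$,
$$w\le r^\beta,\qquad r/w^2=o(1),\qquad|w'|\le Cr^\beta,\qquad|w''|\le C/w.\tag{8}$$

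We cover the values of $w$ by the finitely many scales
$$Z_l=r^{l\beta},\qquad\delta_l=r^\beta z_0(z_0/Z_l)^{(k-2)/2}\qquad(0\le l\le J).$$
The sequence $Z_l\delta_l^m$ is geometric. Its end terms are $r^{m/2-O(\beta)}$ and $r^{(m+1)/k-O(\beta)}$. Because $m/2>1$ and $(m+1)/k>1$, we can fix $J$ so that
$$Z_{l-1}\,\delta_l^m\le r^{1+2\beta}\qquad(1\le l\le J).\tag{9}$$

**Lemma 6.** For almost all speeds, the following holds for every set $S$ of $m+1$ robots, every $1\le l\le J$ and every $K\ge1$, once $r$ is small enough. No $t\in[1/K,\,K\delta_lr^{-1-\beta}]$ satisfies
$$|\langle t(s_i-s_j)\rangle|\le K\delta_l\quad\text{and}\quad|\langle ts_i\rangle|\le KZ_{l-1}\qquad\text{for all }i,j\in S.\tag{10}$$

*Proof.* By taking countable unions, we may fix an integer $K$ and restrict the speeds to a compact set on which they are distinct. Write the speeds in $S$ as $s,s+\eta_1,\dots,s+\eta_m$.

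If $t$ exists and $r$ is small, then $t\eta_1$ is within $K\delta_l$ of an integer $q$ with $1\le|q|\le C\delta_lr^{-1-\beta}$. The time $t_q=q/\eta_1$ is bounded away from zero and is within $C\delta_l$ of $t$. As $\delta_l\le Z_{l-1}$, it satisfies
$$|\langle t_qs\rangle|\le CZ_{l-1},\qquad|\langle t_q\eta_j\rangle|\le C\delta_l\quad(2\le j\le m).$$
For fixed $q$ and $\eta_1$, this confines $(s,\eta_2,\dots,\eta_m)$ to a set of measure at most $CZ_{l-1}\delta_l^{m-1}$. Summing over $q$ and using (9), the bad speeds have measure at most $Cr^\beta$.

The Borel–Cantelli lemma gives the claim along dyadic values of $r$. All the parameters are powers of $r$, so the other values follow by enlarging $K$. ∎

**Lemma 7 (Timetable).** Fix $M\ge1$. For almost all speeds and all small $r$, there are smooth functions $X_i:[0,\infty)\to\mathbb R$ with
$$|\dot X_i-s_i|+|\ddot X_i|\le Cr^{1+\beta}\tag{11}$$
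such that no arc $[x-Mw(x),\,x+Mw(x)]$ ever contains $m+1$ of the points $X_i(t)$ modulo $1$.

*Proof.* A *type* is a triple $(S,f,l)$, where $S$ is a set of $m+1$ robots, $f\in F$ and $1\le l\le J$. A *$K$-crowd* of this type occurs when
$$|\langle X_i-X_j\rangle|\le K\delta_l\quad\text{and}\quad|\langle X_i-f\rangle|\le KZ_{l-1}\qquad\text{for all }i,j\in S.$$
Every $x$ satisfies $Z_l\le\zeta(x)\le2Z_{l-1}$ for some $l$, and then $w(x)\le\delta_l$. It therefore suffices to exclude the $C_0$-crowds of all types, for a suitable constant $C_0$.

*Removing one type.* Fix a type, a constant $K$ and a timetable satisfying (11). Put $\delta=\delta_l$ and $\Theta=\delta r^{-1-\beta}\ge1$. We remove all $K$-crowds of this type by changing one function by at most $6K\delta$, keeping (11) with a larger constant.

Suppose that $7K$-crowds occur at times $t<t'\le t+\Theta$. By (11), each $X_i$ advances by $s_i(t'-t)+O(\delta)$ between them. Hence $t'-t$ satisfies (10) with some constant $K'$, which we may take large, and Lemma 6 gives $t'-t<1/K'$. Each difference $X_i-X_j$ in $S$ is then near the same integer at both times. Its derivative is bounded away from zero, so $t'-t\le C\delta$. The times of $7K$-crowds thus lie in intervals of length at most $C\delta$, separated by gaps longer than $\Theta$. We call these intervals *visits*.

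Choose $i_1<i_2<i_3$ in $S$, and define on each visit
$$\Gamma=\langle X_{i_2}-X_{i_1}\rangle-\frac{s_{i_2}-s_{i_1}}{s_{i_3}-s_{i_1}}\,\langle X_{i_3}-X_{i_1}\rangle.$$
Both brackets are $O(\delta)$, and (11) shows that $\Gamma$ varies by $o(\delta)$ during a visit. A $K$-crowd requires $|\Gamma|\le2K\delta$.

Add to $X_{i_2}$ a function $\varphi$ that is constant on each visit. It equals $0$ if $|\Gamma|\ge3K\delta$ at the start of the visit, and $6K\delta$ otherwise. Join these values by smooth monotone ramps of duration $\Theta$, so that $|\dot\varphi|+|\ddot\varphi|\le C\delta/\Theta=Cr^{1+\beta}$. A $K$-crowd of the new timetable would be a $7K$-crowd of the old one, so it would occur during a visit. This is impossible, because $|\Gamma+\varphi|>2K\delta$ there.

*Removing all types.* The number $Q$ of types does not depend on $r$. Start from $X_i=s_it$ and treat the types in order of nonincreasing $\delta_l$, using $K_q=2C_0\,48^{Q-q}$ for the $q$-th one. The steps after the $q$-th move each function by at most $6K_q\delta_l/47<K_q\delta_l/7$ in total. A final $C_0$-crowd of the $q$-th type would therefore have been a $K_q$-crowd just after step $q$, and there is none. ∎

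### C. From the timetable to a motion

**Proposition 3 (Upper bound).** If $\kappa\ge cz^{k-2}$ with $k\ge3$, then $\limsup_{r\to0}L(r)\le\lfloor k\rfloor$ for almost all speeds.

*Proof.* If $N\le m=\lfloor k\rfloor$, use Lemma 4 with $\Delta=r+r^{3/2}$. Assume $N>m$.

We construct a cone-safe motion with $-o(r)\le y_i\le(m-1)r+o(r)$. To center this band, the construction is applied to the parallel curve $y=-(m-1)r/2$. Rescaling length and time by the same factor $1+O(r)$ gives that curve unit length and preserves the speeds. All constants are uniform over these curves, and Lemma 6 does not involve the curve.

*1) Lane offsets.* Take the timetable of Lemma 7 with $M=2\cdot4^N$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\Delta=r+r^{1+\beta/2}$ and
$$Y_i=\Delta\sum_{j<i}\chi\!\left(\frac{\langle X_j-X_i\rangle}{4^i\,w(X_i)}\right).$$
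Thus each robot moves out by one lane for every slower robot nearby. Lemma 7, together with (8) and (11), gives
$$0\le Y_i\le(m-1)\Delta,\qquad|\dot Y_i|\le\frac{Cr}{w(X_i)}=o(\sqrt r),\qquad|\ddot Y_i|\le\frac{Cr}{w(X_i)^2}=o(1).\tag{12}$$
Moreover,
$$j<i\ \text{ and }\ |\langle X_j-X_i\rangle|\le w(X_i)\quad\Longrightarrow\quad Y_i\ge Y_j+\Delta.\tag{13}$$
Indeed, here $w(X_j)=(1+o(1))w(X_i)$. Every robot that contributes to $Y_j$ is then within $w(X_i)+2\cdot4^jw(X_j)\le4^iw(X_i)$ of $X_i$. It contributes a full $\Delta$ to $Y_i$, and so does robot $j$.

*2) Speed and turn rate.* Drop the index $i$, and seek $x=X+e$ and $y=Y+e$ with $e(0)=0$. A robot ahead of its timetable thus takes a slightly longer lane. By (1), its speed is exactly $s$ if
$$\dot e=\frac{\sqrt{s^2-(\dot Y+\dot e)^2}}{1+\kappa(X+e)\,(Y+e)}-\dot X.\tag{14}$$
For $|e|\le r$, the right side is $O(r)$ and is a contraction as a function of $\dot e\in[-\sqrt r,\sqrt r]$. So (14) defines $\dot e=O(r)$ as a Lipschitz function of $(t,e)$. Expanding it gives
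$$\dot e=-s\kappa(x)e+E,\qquad|E|\le C\bigl(r^{1+\beta}+Y+\dot Y^2\bigr).$$

The function $Y+\dot Y^2$ is $O(r)$. Since the speeds are distinct and $w\le r^\beta$, it vanishes outside a set of measure $O(r^\beta)$ in every unit time interval. Hence $\int_t^{t+1}|E|\le Cr^{1+\beta}$. Also, $\kappa\ge0$ has integral $2\pi$ per lap, so $\int_t^{t'}s\kappa(x)\ge c(t'-t)-C$. Variation of constants yields $|e|\le Cr^{1+\beta}$. In particular $|e|$ never reaches $r$, the solution is global, and $|\dot y|\le Cr/w(x)$.

Differentiating (14) almost everywhere gives $\ddot e=O(|\dot y|)(\ddot Y+\ddot e)+O(|y|+|\dot y|)-\ddot X$. Therefore $\ddot y=o(1)$, and for small $r$
$$|\omega|\le\kappa\dot x+\frac{|\ddot y|}{\sqrt{s^2-\dot y^2}}\le s\max\kappa+o(1)\le\Omega.$$

*3) Cone safety.* Apply Lemma 5 with $\epsilon=Nr$ to a pair $i>j$. Its first two cases give $\mu_{ij}>r$. We split the third case in two.

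Suppose that $-10\epsilon\le D\le r^\beta w(x_i)$. Then (13) gives $y_i-y_j\ge\Delta-Cr^{1+\beta}$. Also $|D|+\epsilon\le2r^\beta w(x_i)$ and $V+\epsilon\le Cr/w(x_i)$. By (6), $\mu_{ij}\ge\Delta-Cr^{1+\beta}>r$.

Suppose instead that $r^\beta w(x_i)\le D\le D_0$. Put
$$Z=z(x_i)+D+z_0,\qquad\bar w=r^\beta z_0(z_0/Z)^{(k-2)/2},\qquad R=\frac{D}{r^\beta\bar w}.$$
Since $\zeta(x_i),\zeta(x_j)\le CZ$, both $w(x_i)$ and $w(x_j)$ are at least $c\bar w$. Hence $R\ge c$, and the first and last terms of (6) satisfy
$$|y_i-y_j|+C(D+\epsilon)(V+\epsilon)\le Cr+CrD/\bar w\le CRr.$$
Next, $z(x_i)+D\ge cr^{2\beta}Z$. This is clear if $z(x_i)\ge z_0$, and otherwise it follows from $D\ge r^\beta w(x_i)\ge cr^{2\beta}z_0$. The middle term of (6) is therefore at least
$$cD^2(r^{2\beta}Z)^{k-2}=cR^2r^{2k\beta}z_0^k=cR^2r^{1-k\beta}.$$
Thus $\mu_{ij}\ge cR^2r^{1-k\beta}-CRr>r$ for small $r$. By (2), the motion is cone-safe. ∎

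**Remark 2 (The cost of the certificate).** Steps 1 and 2 do not use the bound $\kappa\ge cz^{k-2}$. They can be run on any convex path, with $k=3$ and any $F$, and the resulting three-lane motion is collision-free. Indeed, if $|D|\le r^\beta w(x_i)$, then $\|p_{ij}\|\ge y_i-y_j>r$ by (13). Otherwise $\|p_{ij}\|\ge c|D|-2Nr>r$. For almost all speeds, any lanes beyond three in Proposition 1 are therefore due to the cones.

We can now answer Problem 1 for the usual cone.

**Theorem 1 (Number of lanes).** Let $\mathcal P$ be convex, and let $r\to0$ with the path, the speeds and $\Omega$ fixed.

1. If $\mathcal P$ contains a straight segment and the speeds are rationally independent, then $L(r)\to N$.
2. If $\mathcal P$ has flatness $k\ge3$, then for almost all speeds
$$\min\{N,\lceil k\rceil-1\}\le\liminf L(r)\le\limsup L(r)\le\min\{N,\lfloor k\rfloor\}.$$
In particular, $L(r)\to\min\{N,\lfloor k\rfloor\}$ when $k$ is not an integer.
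3. If $\mathcal P$ has positive curvature, then for almost all speeds $2\le\liminf L(r)\le\limsup L(r)\le\min\{N,3\}$.

*Proof.* The lower bounds are Proposition 1. Lemma 4 with $\Delta=r+r^{3/2}$ gives $\limsup L(r)\le N$. The other upper bounds are Proposition 3, applied with $k=3$ in the last case. ∎

## V. The cost of the adaptive radius

The adaptive radius was introduced in [1] to smooth the overtaking. It also changes the order of the optimal error, already for two robots.

**Theorem 2 (Optimal error with an adaptive radius).** Let $0<d<1$ and let $\mathcal P$ be convex.

1. If $\mathcal P$ has flatness $k$, then $\epsilon_d(r)$ is of exact order $r^{k(1-d)/(k-d)}$ as $r\to0$. This holds for all distinct speeds if $k=2$, and for almost all speeds if $k\ge3$.
2. If $\mathcal P$ contains a straight segment and $s_1/s_2$ is irrational, then $\epsilon_d(r)$ is of exact order $r^{1-d}$.

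*Proof.* 1) Put $\lambda=r^{(1-d)/(k-d)}$. At distance $u\lambda$, the virtual radius equals $u^d\lambda^k$. We must show that $\epsilon_d(r)$ is of order $\lambda^k$, and we note that $\lambda^k\ge r$.

For the upper bound, use the lanes of Lemma 4 with $\Delta=K\lambda^k$, where $K>2$ is a large constant. Apply Lemma 5 with $\epsilon=N\Delta$ and $V=0$. Its first two cases give cone safety for small $r$. In the third case, for small $D_0$ and $r$, (6) gives
$$\mu_{ij}\ge\lambda^k\bigl(K/2+c(D_+/\lambda)^k\bigr).$$
On the other hand, $\|p_{ij}\|\le D_++12\epsilon\le D_++\lambda$, so $\rho\le\lambda^k(1+D_+/\lambda)^d$. For large $K$, it follows that $\mu_{ij}\ge\rho$ and $\mu_{ij}>r$.

For the lower bound, consider a cone-safe motion with error $\epsilon\le\lambda^k$. Robots 1 and 2 satisfy (3) with $\delta=o(\lambda)$ and a common target $x_*$ at which (4) holds. For $k=2$, this follows from Lemma 1 at any time $t_0\ge1$ with $x_1=x_2$. For $k\ge3$, it follows from Lemma 2 with $x_*\in F$ and $2<a<k$.

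Fix a small $\eta>0$, and consider the times $t_0-u$ with $\eta\lambda\le u\le2\eta\lambda$. By (5), $A$ decreases by a factor $2+o(1)$, and $\rho\ge\rho_0:=c\eta^d\lambda^k$. Comparing the two ends of the interval in Lemma 3 gives
$$c\eta^d\lambda^k=\rho_0\le6\max|B|\le12\epsilon+C\eta^k\lambda^k,$$
with $c,C$ independent of $\eta$. Since $d<k$, a small enough $\eta$ yields $\epsilon\ge c'\lambda^k$.

2) We always have $\rho\le Cr^{1-d}$ near the path, so Lemma 4 with $\Delta=Kr^{1-d}$ gives the upper bound. For the lower bound, assume $\epsilon\le r^{1-d}$ and apply Lemma 2 at the midpoint of the segment. Repeat the argument above for $\eta\le u\le2\eta$. Now $\rho_0=c\eta^dr^{1-d}$ and $|B|\le2\epsilon$, so $\rho_0\le12\epsilon$. ∎

## VI. Examples

The table evaluates both theorems for $N=50$, the swarm size used in [1], and almost all speeds. Its entries are asymptotic statements as $r\to0$. The superellipse $|p^X|^k+|p^Y|^k=1$ has flatness $k$ for $k\ge3$. The racetrack has its straights joined to its bends by clothoids, so that its curvature is Lipschitz.

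| Path | Lanes ($d=0$) | Order of the error ($d=1/2$) |
|---|---|---|
| Ellipse | between 2 and 3 | $r^{2/3}$ |
| Superellipse, $k=4$ | between 3 and 4 | $r^{4/7}$ |
| Superellipse, $k=4.5$ | 4 | $r^{9/16}$ |
| Superellipse, $k=10.5$ | 10 | $r^{21/40}$ |
| Racetrack | 50 | $r^{1/2}$ |

With the usual cone, the swarm can follow the ellipse with error at most $(1+o(1))r$. On the racetrack its optimal error is $(24.5+o(1))r$, however short the fixed straights are.

## VII. Conclusion

For small robots with generic speeds, the accuracy allowed by collision cones depends on the flatness of the path. No controller that keeps all the cone constraints can guarantee, on every convex path, an asymptotically narrower band than one lane per robot. On paths of finite flatness, with the usual cone, a number of lanes independent of $N$ is enough.

Three questions remain. Our bounds differ by up to one lane for integer flatness, which includes the ellipse. We have not quantified how small $r$ must be in terms of $N$ and the speeds. Finally, the motion of Proposition 3 uses prescribed initial states and a central timetable, and we do not know whether a distributed rule can match it.
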